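# When Is Function Approximation Enough? A Sharp One-Third Threshold for Generative Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative stochastic networks (GSNs) and denoising auto-encoders rest on a premise: at small noise the reconstruction distribution is simple, so a network that predicts a few of its statistics defines a Markov chain that samples the data. We determine when this is true. For Gaussian noise and positive densities on a torus of any dimension, the stationary distribution converges to the data distribution for every $\alpha$-Hölder density **if and only if $\alpha>1/3$**. The threshold is the same for Gaussian decoders, for every smooth, symmetric, unbiased decoder built from finitely many posterior moments, and for exponential families fitted by maximum likelihood. Above the threshold we give rates. Below it, for a generic density, *every* probability distribution is a limit point of the stationary distributions, even though the regression is exact. The cause is a probability current that is cubic in the roughness of the density. For the squared-error decoder at noise level $\sigma$, a latent state with memory $\sigma^{-\beta}$ moves the threshold to exactly $3\alpha+2\beta=1$.

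## 1 Introduction

Denoising turns generative modeling into regression. Vincent (2011) and Alain and Bengio (2014) showed that a denoiser estimates the score of the data. Bengio et al. (2013) obtained a sampler by alternating corruption and reconstruction, and Alain et al. (2015) added a latent state to obtain GSNs. These methods use a single noise level. Related chains underlie walk-jump sampling (Saremi and Hyvärinen, 2019), moment-matching Gibbs sampling (Zhang et al., 2023) and half-denoising (Hyvärinen, 2024).

The case for GSNs has two parts. A theorem says that the chain samples the data when its decoder is the true posterior. An informal argument says that the posterior is nearly Gaussian at small noise, so that a network need only output a few numbers, such as a mean and a variance. But such a decoder is not the true posterior. Lowering the noise reduces its error per step, and it also increases the number of steps over which that error accumulates. Which effect wins?

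We answer this question through the following contributions.

**1 – Intuition:** Section 2 explains why the error that accumulates is of third order in the roughness of the density.

**2 – Consistency:** For $\alpha>1/3$ the total variation error is at most a constant times $\sigma^\alpha+\sigma^{3\alpha-1}\log^2(1/\sigma)$ (Theorem 2). For $\alpha>1/2$, the chain trained on a finite sample attains the minimax rate up to a logarithm (Corollary 3).

**3 – A universal obstruction:** No decoder in our class cancels the third-order error, however many moments it uses (Proposition 4).

**4 – Failure:** Consistency fails at $\alpha=1/3$, and the exponent $3\alpha-1$ is sharp. Below $1/3$, the stationary distributions of a generic density accumulate at every probability distribution (Theorem 6).

**5 – Latent state:** A fixed amount of memory leaves the threshold unchanged. For the squared-error decoder we find exactly how fast the memory must grow to restore consistency (Theorem 7).

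## 2 Adding up too many small errors

This section is heuristic. An $\alpha$-Hölder density varies by about $\omega=\sigma^\alpha$ within one noise radius, so a Gaussian decoder makes an error of order $\omega$ per step. The chain needs about $\sigma^{-2}$ steps to mix. Multiplying the two, in the manner of the bound of Schweitzer (1968) used by Alain et al. (2015), gives $\sigma^{\alpha-2}$. Entropy arguments of the kind used by Vempala and Wibisono (2019) give $\sigma^{\alpha-1}$. Neither tends to zero for any $\alpha\le1$.

Most of this error does not accumulate. What matters is whether the chain has a net velocity.

- The first-order velocity vanishes because the decoder has the correct mean.
- The second-order velocity vanishes by reflection symmetry, since a power spectrum cannot tell left from right.
- At third order, a texture can be shaped like a sawtooth and push the chain by $\sigma\omega^3$ per step.

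Over one mixing time the displacement is $\omega^3/\sigma=\sigma^{3\alpha-1}$.

This is a ratchet effect, familiar in physics (Reimann, 2002). The same cubic count gives the exponent $1/3$ in Onsager's conjecture on fluids (Constantin et al., 1994; Isett, 2018). From that subject we borrow the idea of adding oscillations at widely separated scales. We also use the two-scale expansions of homogenization (Bensoussan et al., 1978).

Earlier work does not locate this threshold. Bengio et al. (2013) argue that Gaussian decoders suffice for smooth densities. Zhang et al. (2023) derive the best Gaussian decoder and leave higher moments for future work. Hyvärinen (2024) analyzes one step for twice differentiable densities, and the whole chain for Gaussian data. Euler schemes with distributional drift have been studied over finite time horizons (De Angelis et al., 2019), and $1/3$ appears in the rough-path construction of such diffusions (Delarue and Diel, 2016). Cao et al. (2026) and Stevenson et al. (2026) show that errors which are small *on average* can ruin a learned chain. In our counterexamples the regression is exact, the error of a Gaussian decoder is small *everywhere*, and the density is bounded above and below.

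## 3 Generative stochastic networks with finitely many outputs

We first define the model and prove a stability lemma. We then prove consistency, compute the current generated by a periodic texture, and use that current to steer the chain.

### 3.1 The model

The data distribution $P$ has density $p$ on $\mathbb R^d/\mathbb Z^d$, which we regard as a periodic function. Let $C^\alpha_+$ be the set of positive $\alpha$-Hölder densities. Write $Z$ for a standard Gaussian vector and $\gamma$ for its density. For $\sigma>0$ and $\delta\in(0,1]$, the chain is

$$
X_t=H_t+\sigma U_t,\qquad U_t\sim r(\,\cdot\,;v(H_t)),
$$

$$
H_{t+1}=H_t+\delta(X_t-H_t)+\sigma\sqrt{\delta(2-\delta)}\,Z_t ,
$$

with states read modulo $\mathbb Z^d$.

For $\delta=1$ this is a denoising auto-encoder. For $\delta<1$ it is a GSN whose latent state remembers about $1/\delta$ steps. With $X$ held at $x$, the update of $H$ preserves $\mathcal N(x,\sigma^2I)$, so the initial-state condition of Alain et al. (2015, Theorem 3) holds for the training pairs $(X,X+\sigma Z)$.

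The network output $v$ is the exact least-squares prediction of finitely many features $\phi=(\phi_1,\dots,\phi_m)$ of $(X-H)/\sigma$:

$$
v(h)=\frac{\int\phi(u)\gamma(u)p(h+\sigma u)\,du}{\int\gamma(u)p(h+\sigma u)\,du}.
$$

Each feature is smooth, is either even or odd, and satisfies $\mathbb E\phi_j(Z)=0$. The features and their derivatives grow at most polynomially. The first $d$ features are $\phi_i(u)=u_i$.

The decoder $r(\cdot;v)$ is a probability kernel that does not depend on $p$ or $\sigma$. We call it **admissible** if the following hold for $v$ in a neighborhood of $0$.

* **(A1) Smoothness.** It has a density $r(u;v)$ that is smooth in $v$. This density and each of its $v$-derivatives are bounded by a multiple of $e^{-c|u|}$.
* **(A2) Calibration.** Its mean is $(v_1,\dots,v_d)$, and $r(\cdot;0)$ has covariance $I$.
* **(A3) Symmetry.** Changing the signs of the odd features in $v$ turns $r(u;v)$ into $r(-u;v)$.
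* **(A4)** At least one of the following holds.
  * **(M)** All features are polynomials.
  * **(V)** We have $\delta=1$, the features include each $u_i^2-1$, and the decoder reproduces their predicted values.

Case (M) includes the maximum-likelihood Gaussian decoders with isotropic, diagonal or full covariance, and the squared-error decoder $\mathcal N((v_1,\dots,v_d),I)$. It also includes corrections based on any finite number of higher moments. Case (V) includes the maximum-likelihood fit of an exponential family $\gamma(u)e^{\theta\cdot\phi(u)}$ that extends the factorized Gaussian by linearly independent bounded features.

The Gaussian noise gives the chain a Doeblin minorization, so its stationary law is unique. Let $\pi_\sigma$ be the stationary law of $X_t$.

### 3.2 A note about stability

In the proofs we measure lengths in units of $\sigma$, so the torus has side $L=1/\sigma$. We write $\langle\cdot\rangle$ for the average over the torus, and densities have average one. Put

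$$\rho=\gamma*p,\qquad V=\log\rho,\qquad \Lambda=\log L.$$

Integration by parts gives $(v_1,\dots,v_d)=\nabla V$.

For a function, $f=O(a)$ means that $f$ **and each of its derivatives** are bounded by a constant times $a$, uniformly in $\sigma$. Each conclusion uses only finitely many of these bounds. Until Section 4, $\delta$ is fixed and constants may depend on it.

Let $g(\xi;v)$ be the density of the step $\xi=\delta U+\sqrt{\delta(2-\delta)}Z$ of $H$. It is smooth, its derivatives decay exponentially in $\xi$, and it is bounded below on $|\xi|\le2$. Its mean is $\delta\nabla V$, and its covariance at $v=0$ is $2\delta I$. Define $\chi,\chi_j,\chi_{jl}$, with $\chi_{jl}=\chi_{lj}$, by

$$
\int e^{-i\eta\cdot\xi}g(\xi;v)\,d\xi=\chi(\eta)+\sum_j\chi_j(\eta)v_j+\sum_{j,l}\chi_{jl}(\eta)v_jv_l+\cdots .
$$

These functions are real-analytic and have Gaussian decay. Taking Fourier coefficients in the definition of $v$ gives

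$$
\widehat{\rho v}(k)=\Psi(k)\hat\rho(k),\qquad \Psi(k)=e^{|k|^2/2}\,\mathbb E\big[\phi(Z)e^{ik\cdot Z}\big].\tag{1}
$$

We have $\Psi(0)=0$ and $\Psi_j(k)=ik_j$ for $j\le d$. In case (M), $\Psi(k)=\mathbb E\phi(Z+ik)$ is a polynomial.

The chain $H_t$ acts on densities by $(qT)(y)=\int q(y-\xi)g(\xi;v(y-\xi))\,d\xi$. For $G(y,\xi)$ decaying exponentially in $\xi$, Taylor's formula gives

$$
\begin{aligned}
\int G(y-\xi,\xi)\,d\xi={}&\int G(y,\xi)\,d\xi-\operatorname{div}\int\xi\,G(y,\xi)\,d\xi\\
&+\operatorname{div}\operatorname{div}\int\!\!\int_0^1(1-s)\,\xi\xi^{\top}G(y-s\xi,\xi)\,ds\,d\xi .
\end{aligned}\tag{2}
$$

In particular, if $G=O(a)$ and $\int G\,d\xi=0$, the left side is $\operatorname{div}O(a)$. Taking $G=qg$ defines the **flux** $F[q]$:

$$
qT-q=-\delta\operatorname{div}F[q],\qquad F[q]=q\nabla V-\operatorname{div}S[q].\tag{3}
$$

Here $S[q]$ is $1/\delta$ times the last integral in (2). When $v=0$ we have $S[1]=I$.

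The next lemma says that a density with flux much smaller than $\sigma$ is close to stationary.

**Lemma 1.** *Suppose $v=O(\omega)$. Let $q$ be a density with $1/M\le q\le M$, $\nabla q=O(\omega)$ and $qT-q=\operatorname{div}O(\varepsilon\sigma)$. If $\omega$ and $\varepsilon$ are small enough, then from any initial state*

$$
\mathrm{TV}(\mathrm{Law}(X_t),q)\le C(\varepsilon+\omega)+C\sigma^{-d/2}e^{-c\sigma^2t}.
$$

**Proof.** Let $qf_t$ be the density of $H_t$, and put $N_t=\langle qf_t^2\rangle$. After one step, $N_1\le C\sigma^{-d}$. Write $f=f_{t+1}$ and

$$
\mathcal E=\Big\langle\int_{|\xi|\le1}\big(f(y+\xi)-f(y)\big)^2d\xi\Big\rangle .
$$

Expanding the square and using $(qf_t)T=qf$ gives

$$
\Big\langle q(y)\int g(\xi;v(y))\big(f_t(y)-f(y+\xi)\big)^2d\xi\Big\rangle=N_t-N_{t+1}+\langle(qT-q)f^2\rangle .
$$

The left side is at least $c\mathcal E$. To see this, compare both $f(y+\xi)$ and $f(y+\xi+\xi')$ with $f_t(y)$, and integrate over $|\xi|,|\xi'|\le1$.

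Write $qT-q=\operatorname{div}j$, and let $\zeta$ be a smooth probability density supported in the unit ball. Then

$$
\langle f^2\operatorname{div}j\rangle=\langle(f^2-\zeta*f^2)\operatorname{div}j\rangle-\langle j\cdot(\nabla\zeta*f^2)\rangle .
$$

Both $|f^2-\zeta*f^2|$ and $|\nabla\zeta*f^2|$ are at most $C\int_{|\xi|\le1}|f^2(y+\xi)-f^2(y)|\,d\xi$. By Cauchy–Schwarz, the last display is at most $C\varepsilon\sigma\sqrt{\mathcal EN_{t+1}}$.

Every nonzero frequency on the torus has length at least $2\pi\sigma$, so Parseval's identity gives $\mathcal E\ge c\sigma^2(N_{t+1}-1)$. Together with Young's inequality, these estimates give

$$
N_{t+1}+c\sigma^2(N_{t+1}-1)\le N_t+C\varepsilon^2\sigma^2N_{t+1}.
$$

For small $\varepsilon$, iteration yields $N_t-1\le C\varepsilon^2+C\sigma^{-d}e^{-c\sigma^2t}$. The total variation distance from the law of $H_t$ to $q$ is at most $\sqrt{N_t-1}$. Finally, by (A1), applying the decoder changes $q$ by at most $C(\|v\|_\infty+\|\nabla q\|_\infty)\le C\omega$ in total variation. ∎

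### 3.3 Consistency above one third

We correct $\rho$ twice, once for each of the cancellations described in Section 2.

**Theorem 2.** *Fix an admissible decoder, and let $p\in C_+^\alpha$ with $1/3<\alpha\le1$. For small $\sigma$,*

$$
\mathrm{TV}(\pi_\sigma,P)\le C\big(\sigma^\alpha+\sigma^{3\alpha-1}\log^2(1/\sigma)\big).
$$

*The same bound holds for $X_t$, from any initial state, once $t\ge C\sigma^{-2}\log(1/\sigma)$.*

**Proof.** Put $\omega=\sigma^\alpha$. The kernel $\phi\gamma$ and all its derivatives have integral zero. Hölder continuity and positivity therefore give

$$
1/M\le\rho\le M,\qquad v=O(\omega),\qquad \mathrm{TV}(\rho,p)\le C\omega.\tag{4}
$$

We use nothing else about the data.

*Step 1: the linear correction.* Let $g_0=g(\cdot;0)$ and $g_j=\partial_{v_j}g(\cdot;0)$. By (1), the equation

$$
q_1=g_0*q_1+\sum_jg_j*(\rho v_j)\tag{5}
$$

has the solution $\hat q_1=\mu\hat\rho$, where

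$$
\mu(k)=\frac{\sum_j\chi_j(k)\Psi_j(k)}{1-\chi(k)},\qquad\mu(0)=1 .
$$

The numerator is a Schwartz function. In case (M) this holds because $\Psi$ is a polynomial. In case (V), $\chi_j$ contains a factor $e^{-|k|^2/2}$ that cancels the exponential in (1).

By (A3), numerator and denominator are real and even. By (A2), both equal $\delta|k|^2$ up to terms of order four. The denominator is bounded away from zero outside any neighborhood of the origin. Consequently $|\partial^n(\mu-1)|\le C_n|k|^{2-|n|}$ near the origin, for every multi-index $n$.

A smooth dyadic piece of $\mu-1$ at $|k|\approx2^{-l}$ thus has a kernel bounded by $C2^{-l(d+2)}(1+2^{-l}|z|)^{-d-3}$. Summing over $l\ge0$ shows that $\mu$ is the Fourier transform of a real even function $\kappa$ with

$$\int\kappa=1,\qquad|\kappa(z)|\le C(1+|z|)^{-d-2}.$$

Let $D_z(y)=\rho(y+z)-\rho(y)$, so that $D_z=O(\omega\min(|z|,L))$. Then

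$$w:=q_1-\rho=\int\kappa(z)D_z\,dz=O(\omega).$$

By (5), $q_1T-q_1$ is the left side of (2) for $G=q_1(g-g_0)-\sum_j\rho v_jg_j$. This $G$ is $O(\omega^2)$ and has integral zero. By (A2), its first moment is $\delta w\nabla V$. Hence

$$
q_1T-q_1=-\delta\operatorname{div}(w\nabla V)+\operatorname{div}\operatorname{div}O(\omega^2).\tag{6}
$$

*Step 2: the quadratic flux is a divergence.* Put $E_z=D_z\nabla\rho$. Direct substitution gives

$$E_z(y)+E_{-z}(y+z)=-\tfrac12\nabla(D_z^2)(y).$$

Since $\kappa$ is even,

$$
2w\nabla\rho=-\int\kappa(z)\Big[\tfrac12\nabla(D_z^2)(y)+E_{-z}(y+z)-E_{-z}(y)\Big]dz .
$$

The bracket is the divergence of $\frac12D_z^2I+\int_0^1E_{-z}(y+sz)z^\top ds$. This matrix is $O(\omega^2|z|\min(|z|,L))$, and $\int|\kappa(z)||z|\min(|z|,L)\,dz\le C\Lambda$. Thus $w\nabla\rho=\operatorname{div}\Theta$ with $\Theta=O(\omega^2\Lambda)$, and

$$w\nabla V=\operatorname{div}(\Theta/\rho)+O(\omega^3\Lambda).$$

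Substituting in (6),

$$
q_1T-q_1=\operatorname{div}\operatorname{div}\Theta'+\operatorname{div}O(\omega^3\Lambda),\qquad\Theta'=O(\omega^2\Lambda).
$$

*Step 3: the quadratic correction.* Let $w'$ be the mean-zero solution of $w'-g_0*w'=\operatorname{div}\operatorname{div}\Theta'$. The multiplier taking $\Theta'$ to $w'$ is

$$-kk^\top-kk^\top\frac{\chi(k)}{1-\chi(k)}.$$

The first term is a differential operator. The second decays rapidly at infinity, and its derivatives of order $n$ are at most $C_n|k|^{-n}$ near zero. On the frequencies $|k|\ge2\pi/L$ it is therefore a sum of at most $C\Lambda$ pieces, each with a kernel bounded in $L^1$. It follows that $w'=O(\omega^2\Lambda^2)$.

By (2), $w'T-g_0*w'=\operatorname{div}O(\omega^3\Lambda^2)$. The density $q=q_1+w'=\rho+O(\omega)$ therefore satisfies

$$qT-q=\operatorname{div}O(\omega^3\Lambda^2).$$

Apply Lemma 1 with $\varepsilon=\omega^3\Lambda^2/\sigma$. ∎

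Because the proof uses only (4), it also applies to a finite training set.

**Corollary 3.** *Let $p\in C^\alpha_+$ with $1/2<\alpha\le1$. Compute $v$ from the empirical distribution of $n$ independent samples, with $\sigma=(\log n/n)^{1/(2\alpha+d)}$. With probability at least $1-1/n$,*

$$\mathrm{TV}(\pi_\sigma,P)\le C(\log n/n)^{\alpha/(2\alpha+d)}.$$

**Proof.** The empirical versions of $\rho$, $\rho v$ and their derivatives are kernel estimators with Schwartz kernels and bandwidth $\sigma$. Apply Bernstein's inequality on a grid of polynomial size. With the stated probability, the finitely many estimators that we need are uniformly within $C\sqrt{\log n/(n\sigma^d)}=C\sigma^\alpha$ of their means. Hence (4) holds, and $3\alpha-1>\alpha$ gives the claim. ∎

Up to the logarithm, this is the classical minimax rate for estimating an $\alpha$-Hölder density.

### 3.4 The current generated by a periodic texture

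Let $W$ be a small real trigonometric polynomial with mean zero and period $\ell$ in each coordinate. Let $\widetilde W$ be the trigonometric polynomial with $\gamma*\widetilde W=W$. We take the data density to be $1+\widetilde W$, so that $\rho=1+W$.

Let $\Pi$ be the stationary density of $H$ on the period cell. At $W=0$, the operator $I-T$ is invertible on the mean-zero functions of each space $C^n$. By the implicit function theorem, $\Pi$ depends smoothly on the coefficients of $W$. By (3), its mean flux is

$$J=\Big\langle\Pi\,\frac{\nabla W}{1+W}\Big\rangle .$$

We expand $J$ to third order. For $\eta\neq0$, set

$$
A(\eta;k)=\frac{\sum_j\chi_j(\eta)\Psi_j(k)}{1-\chi(\eta)},\qquad
B(\eta;k,k')=\frac{\sum_{j,l}\chi_{jl}(\eta)\Psi_j(k)\Psi_l(k')}{1-\chi(\eta)},
$$

so that $\mu(k)=A(k;k)$. Stationarity means that $\hat\Pi(\eta)=\langle\Pi(y)e^{-i\eta\cdot y}\hat g(\eta;v(y))\rangle$. By (1), $v=(1+W)^{-1}\sum_k\Psi(k)\hat W(k)e^{ik\cdot y}$. The first- and second-order parts of $\Pi$ are therefore

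$$
\hat\Pi_1(k)=\mu(k)\hat W(k),\qquad
\hat\Pi_2(\eta)=\sum_{k+k'=\eta}\big[A(\eta;k')(\mu(k)-1)+B(\eta;k,k')\big]\hat W(k)\hat W(k').
$$

The linear part of $J$ is $\langle\nabla W\rangle=0$. The quadratic part $\langle\Pi_1\nabla W\rangle$ vanishes because $\mu$ is even. The cubic part is

$$\langle\Pi_2\nabla W\rangle+\tfrac12\langle W^2\nabla\Pi_1\rangle.\tag{7}$$

Now restrict all frequencies to one coordinate axis and treat them as real numbers. Put

$$
a(s;k)=sA(-s;k),\qquad b(s;k,k')=sB(-s;k,k')+\tfrac12\big[s\mu(s)-a(s;k)-a(s;k')\big].
$$

For nonzero $k_1,k_2,k_3$ with sum zero, define

$$
\Gamma(k_1,k_2,k_3)=\sum_{\text{permutations}}\big[a(k_3;k_2)\mu(k_1)+b(k_3;k_1,k_2)\big].\tag{8}
$$

For distinct frequencies, the coefficient of $\hat W(k_1)\hat W(k_2)\hat W(k_3)$ in (7) is $i\Gamma$ times the unit vector of the axis.

**Proposition 4.** *For every admissible decoder and every coordinate axis, $\Gamma$ is not identically zero.*

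**Proof.** Case (M) is proved in the Appendix. In case (V), the first two moments of the step along the axis are affine in $v$. They involve only the features $u_i$ and $u_i^2-1$, whose multipliers $\Psi$ are $ik$ and $-k^2$. For bounded $k,k'$ and $s\to0$, it follows that

$$a(s;k)=-k+\tfrac12sk^2+O(s^2),\qquad sB(-s;k,k')=O(s^2).$$

Hence $2b(s;k,-k-s)=-sk^2+O(s^2)$.

Differentiate $\Gamma(k,-k-s,s)$ at $s=0$. We claim that every other term contributes a quantity that tends to zero as $k\to\infty$. The terms $a(s;\cdot)$ are multiplied by $\mu(k)$ or $\mu(k+s)$, which decay rapidly together with their derivatives. Each remaining term contains $\chi_j$ or $\chi_{jl}$ at a frequency of size about $k$, and at most one accompanying factor $\Psi$ at such a frequency. If that factor is present, the Gaussian factors cancel as in Step 1 and leave a rapidly decaying function. If it is absent, the Gaussian decay remains.

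The derivative is thus $-k^2+o(1)$, which is nonzero for large $k$. ∎

By continuity, for each axis $j$ we can choose a zero-sum triple $k_{j,1},k_{j,2},k_{j,3}$ in $2\pi\mathbb Q\setminus\{0\}$ at which $\Gamma$ takes a value $\Gamma_j\ne0$. We can also arrange that no absolute value in the triple is twice another. Let the integer $\ell$ be a common period, and for $\lambda\in\mathbb C^{3d}$ put

$$W^\lambda(y)=2\operatorname{Re}\sum_{j,l}\lambda_{j,l}\,e^{ik_{j,l}y_j}.$$

The only zero-sum triples among its frequencies are the chosen ones and their negatives. Therefore

$$
J_j(\lambda)=2\operatorname{Re}\big(i\Gamma_j\lambda_{j,1}\lambda_{j,2}\lambda_{j,3}\big)+O(|\lambda|^4).\tag{9}
$$

### 3.5 Failure at and below one third

Letting $\lambda$ vary slowly in space produces any gradient drift we choose. Write $P^\psi$ for the distribution with density proportional to $pe^\psi$. The chain does not depend on the normalization of $p$, so we allow unnormalized densities.

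**Proposition 5.** *Let $p_0>0$ and $\psi$ be smooth on $\mathbb R^d/\mathbb Z^d$. Let $1/\sigma\in\ell\mathbb N$, $\sigma\le\omega\le\sigma^{1/3}$ and $\tau=\omega^3/\sigma$. Define*

$$
\lambda_{j,1}=\lambda_{j,2}=\omega,\qquad\lambda_{j,3}(x)=\frac{\omega\,\partial_j\psi(x)}{2i\Gamma_j},\qquad
p(x)=p_0(x)\big(1+\widetilde W^{\lambda(x)}(x/\sigma)\big).
$$

*For small $\sigma$, the chain trained on $p$ satisfies $\mathrm{TV}(\pi_\sigma,P^{\tau\psi})\le C\omega$. It reaches this accuracy from any initial state in $C\sigma^{-2}\log(1/\sigma)$ steps.*

**Proof.** We use the fast variable $y$ and the slow variable $x=\sigma y$. A superscript $\lambda$ denotes a quantity of the periodic problem of Section 3.4, evaluated at $\lambda=\lambda(x)$. Gradients of $h$, $p_0$ and $\psi$ are taken in $x$. Put

$$h=p_0e^{\tau\psi},\qquad q(y)=h(x)\Pi^\lambda(y).$$

In the integrals defining $\rho$, $v$ and $S[q]$, expand the dependence on the slow variable to first order. The remainder is $O(\sigma^2)$, hence $O(\sigma\omega)$. When $\lambda=0$ nothing depends on the fast variable, so each first-order term is $\sigma$ times a smooth function of $x$, plus $O(\sigma\omega)$. This gives

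$$
\begin{aligned}
\nabla V&=\nabla_yV^\lambda+\sigma\nabla\log p_0+O(\sigma\omega),\\
v&=v^\lambda+\sigma G_1(x)+O(\sigma\omega),\\
S[q]&=hS^\lambda+\sigma G_2(x)+O(\sigma\omega).
\end{aligned}
$$

We have $\Pi^\lambda=1+O(\omega)$, $S^\lambda=I+O(\omega)$ and $\nabla_x\lambda=O(\omega)$. Substitution in (3) yields

$$
F[q]=hF^\lambda+\sigma(h\nabla\log p_0-\nabla h)+O(\sigma\omega)
=hF^\lambda-\sigma\tau h\nabla\psi+O(\sigma\omega).\tag{10}
$$

The periodic flux $F^\lambda$ is divergence-free in $y$ and has mean $J(\lambda)$. Thus $F^\lambda-J(\lambda)=\operatorname{div}_y\Omega^\lambda$, where

$$\Omega^\lambda_{jl}=\Delta_y^{-1}\big(\partial_lF^\lambda_j-\partial_jF^\lambda_l\big)$$

is antisymmetric and $O(\omega)$. It follows that

$$hF^\lambda=hJ(\lambda)+\operatorname{div}(h\Omega^\lambda)+O(\sigma\omega).$$

The middle term has zero divergence, by antisymmetry. By (9), $J(\lambda)=\sigma\tau\nabla\psi+O(\omega^4)$, and $\omega^4\le\sigma\omega$. The leading terms in (10) cancel, leaving $qT-q=\operatorname{div}O(\sigma\omega)$.

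Normalize $q$ and apply Lemma 1 with $\varepsilon=\omega$. The claim follows because $q$ is proportional to $pe^{\tau\psi}(1+O(\omega))$. ∎

In this example the chain mixes quickly, to the wrong distribution. Superposing scales gives a single density that does not depend on $\sigma$. Let $c^\alpha$ denote the closure of the smooth functions in the $\alpha$-Hölder norm.

**Theorem 6.** *Fix an admissible decoder.*

*(a) Let $1/3\le\alpha<1/2$ and let $\psi$ be smooth. There are $p\in C_+^\alpha$ and $\sigma_n\to0$ such that, with $\tau_n=\sigma_n^{3\alpha-1}$,*

$$\mathrm{TV}(\pi_{\sigma_n},P^{\tau_n\psi})=o(\tau_n).$$

*For nonconstant $\psi$ it follows that $\mathrm{TV}(\pi_{\sigma_n},P)\ge c\,\sigma_n^{3\alpha-1}$ for large $n$. At $\alpha=1/3$, we have $\pi_{\sigma_n}\to P^\psi\ne P$.*

*(b) Let $0<\alpha<1/3$. For a dense $G_\delta$ set of $\log p\in c^\alpha$, every probability distribution on the torus is a weak limit point of $\pi_\sigma$ as $\sigma\to0$.*

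**Proof.** Fix $\sigma$ and a density given by Proposition 5. Near that density, the transition density of $H$ is bounded below. Both it and the decoder depend continuously on $\log p$ in the supremum norm. By Doeblin's contraction, $\pi_\sigma$ depends continuously on $\log p$ in total variation.

Also, in the original units, the perturbation $f=\log(p/p_0)$ satisfies

$$\|f\|_\infty\le C_\psi\omega,\qquad\|\nabla f\|_\infty\le C_\psi\omega/\sigma,\tag{11}$$

where $C_\psi$ does not depend on $p_0$.

(a) Start from $p_0=1$. Obtain $p_n$ from $p_{n-1}$ by Proposition 5, with $\omega_n=\sigma_n^\alpha$ and $\sigma_n\le\sigma_{n-1}/2$. Since $\omega_n/\tau_n=\sigma_n^{1-2\alpha}$, we can choose $\sigma_n$ so small that the error is below $\tau_n/n$. This inequality persists in a neighborhood of $\log p_n$. Choose the later scales so small that the uniform limit $\log p$ lies in all these neighborhoods.

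By (11) and the geometric decay of the scales,

$$
|\log p(x)-\log p(x')|\le C\sum_n\min\big(\sigma_n^\alpha,\ \sigma_n^{\alpha-1}|x-x'|\big)\le C'|x-x'|^\alpha .
$$

So $p\in C^\alpha_+$. The lower bound follows from $\mathrm{TV}(P^{\tau\psi},P)\ge c\tau$ for $0<\tau\le1$.

(b) Let $\nu_1,\nu_2,\dots$ be smooth positive densities that are weakly dense among probability distributions. Let $\mathcal G_{j,n}$ be the interior of the set of $\log p\in c^\alpha$ for which $\mathrm{TV}(\pi_\sigma,\nu_j)<1/n$ for some $\sigma<1/n$.

Given a smooth $p_0>0$, apply Proposition 5 with $\omega=\sigma^{1/3}$ and $\psi=\log(\nu_j/p_0)$. For small $\sigma$, the resulting $\log p$ lies in $\mathcal G_{j,n}$. By (11), its distance from $\log p_0$ in $c^\alpha$ is at most $C\sigma^{1/3-\alpha}$. So each $\mathcal G_{j,n}$ is open and dense. By Baire's theorem their intersection is a dense $G_\delta$, and each of its elements has the stated property. ∎

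The training loss does not detect this failure. The posterior of $(X-H)/\sigma$ has Kullback–Leibler divergence at most $C\sigma^{2\alpha}$ from $\gamma$, uniformly in $H$. A maximum-likelihood decoder whose family contains $\gamma$ does at least as well.

Unimodality is not the obstruction either. Let $p_\sigma$ be the smoothed data density, and take $\delta=1$. The decoder proportional to $p_\sigma(x)\gamma((x-h)/\sigma)$ is log-concave for small $\sigma$, and it gives an exact Gibbs sampler for $p_\sigma$. That decoder, however, is an energy model with its own partition function. The failure comes from replacing it by finitely many predicted statistics.

## 4 The squared-error decoder with long memory

For the squared-error decoder, the latent chain is the Langevin iteration $H'=H+\delta\nabla V(H)+\sqrt{2\delta}\,Z$. The noisy iterates of half-denoising are the case $\delta=1/2$. Here

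$$\mu(k)=\frac{\delta k^2}{e^{\delta k^2}-1},\qquad a(s;k)=-k\mu(s),$$

and (8) becomes

$$
\Gamma=-2\sum_{\text{cyclic}}k_1\mu(k_2)\mu(k_3)+\delta k_1k_2k_3\sum_l\mu(k_l).
$$

Insert $\mu(k)=1-\delta k^2/2+\delta^2k^4/12-\cdots$ and use $k_1+k_2+k_3=0$. The terms of order $1$ and $\delta$ cancel, leaving

$$
\Gamma=\frac{\delta^2}{6}\,k_1k_2k_3\,(k_1^2+k_2^2+k_3^2)+O(\delta^3).\tag{12}
$$

The current thus falls with the square of the memory length. We now let $\delta$ depend on $\sigma$.

**Theorem 7.** *Use the squared-error decoder with $\delta=\sigma^\beta$, where $\beta>0$, and let $0<\alpha\le1$. Then $\pi_\sigma\to P$ for every $p\in C^\alpha_+$ if and only if $3\alpha+2\beta>1$.*

**Proof.** Constants in this proof do not depend on $\delta$. Put $\omega=\sigma^\alpha$, and fix $N\ge2$ with $\delta^{N+1}\le\sigma^2$.

We expand in the step size, following Talay and Tubaro (1990). The moments of the step are polynomials in $\delta$ and $\nabla V$, and its $n$-th absolute moment is at most $C\delta^{n/2}$. Carrying (2) to order $2N+4$ gives, for $q=O(1)$,

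$$
qT-q=-\delta\operatorname{div}\Big(\sum_{n=0}^N\delta^nF_n[q]+O(\sigma^2)\Big).
$$

Each $F_n$ is linear in $q$ and equivariant under orthogonal maps. Each of its terms is a product of $q$ or a derivative of $q$ with derivatives of $V$, and contains $2n+1$ derivatives in total. For $n\ge1$, $F_n[q]$ is a divergence. The first four moments give

$$
F_0[\rho w]=-\rho\nabla w,\qquad
F_1[\rho]=\tfrac12\nabla\Delta\rho-\tfrac12\operatorname{div}(\rho\nabla V\nabla V^\top)=\rho\nabla w_1,
$$

where $w_1=\frac12\Delta V+\frac14|\nabla V|^2$. Hence the flux of $\rho(1+\delta w_1)$ has no terms of order $1$ or $\delta$.

We will apply the proof of Lemma 1 with lengths measured in units of $\sqrt\delta$. In those units the step density is again bounded above and bounded below on $|\xi|\le2$, and $\sigma$ becomes $\sigma\sqrt\delta$. A residual $qT-q=\delta\operatorname{div}O(\varepsilon\sigma)$ therefore gives $\mathrm{TV}(\pi_\sigma,q)\le C(\varepsilon+\omega)$, since the decoding step still costs $C\omega$.

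*Sufficiency.* Take $q=\rho\big(1+\sum_{n=1}^N\delta^nw_n\big)$, with $w_2,\dots,w_N$ chosen in turn. At order $\delta^n$, before $w_n$ is added, the flux divided by $\rho$ is a polynomial in derivatives of $V$. By equivariance, its linear part is $c_n\nabla\Delta^nV$. Setting $w_n=c_n\Delta^nV$ cancels that part.

Each quadratic term is a product of two derivatives of $V$ whose total order is odd and at least five. Exchange the two factors by moving derivatives across one at a time, never leaving a factor undifferentiated. The number of moves is odd, so the term equals its own negative up to $\operatorname{div}O(\omega^2)$. It is therefore itself $\operatorname{div}O(\omega^2)$. Moving $\rho$ inside the divergence costs $O(\omega^3)$, so

$$
qT-q=\delta\operatorname{div}\big(\operatorname{div}\Theta+O(\delta^2\omega^3+\sigma^2)\big),\qquad\Theta=O(\delta^2\omega^2).
$$

Add to $q$ the mean-zero solution of $w'-g_0*w'=\delta\operatorname{div}\operatorname{div}\Theta$. Its multiplier is $-\delta kk^\top/(1-e^{-\delta|k|^2})$. The argument of Step 3, in the variable $\sqrt\delta\,k$, gives $w'=O(\delta^2\omega^2\Lambda)$.

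In the expansion of $w'T-g_0*w'$, every term contains a derivative of $V$. The final residual is therefore $\delta\operatorname{div}O(\delta^2\omega^3\Lambda+\sigma^2)$. After normalizing, we obtain

$$\mathrm{TV}(\pi_\sigma,P)\le C\big(\sigma^\alpha+\sigma^{3\alpha+2\beta-1}\Lambda\big).$$

*Necessity.* The classes $C^\alpha_+$ are nested, so we may assume $3\alpha+2\beta=1$. Then $\delta^2\omega^3=\sigma$.

On the period cell, construct $\Pi^\lambda=\sum_{n\le N}\delta^n\Pi^{(n)}$ as follows. Set $\Pi^{(0)}=1+W^\lambda$. For $n\ge1$, let $\Pi^{(n)}$ be the mean-zero solution of the elliptic equation

$$\operatorname{div}\sum_{l\le n}F_l[\Pi^{(n-l)}]=0.$$

The flux $F^\lambda$, truncated at order $\delta^N$, is divergence-free and smooth in $\lambda$. Its terms of order $1$ and $\delta$ vanish, by the formula for $w_1$.

As a formal series in $\lambda$ and $\delta$, the stationarity equation has a unique normalized solution, because $(1-\chi(\eta))/\delta=|\eta|^2+O(\delta)$. The Taylor coefficients of the mean flux are therefore those of Section 3.4. If $\Gamma_j'\neq0$ denotes the coefficient of $\delta^2$ in (12), this gives

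$$
J_j(\lambda)=2\delta^2\operatorname{Re}\big(i\Gamma'_j\lambda_{j,1}\lambda_{j,2}\lambda_{j,3}\big)+O(\delta^3|\lambda|^3+\delta^2|\lambda|^4).
$$

Define $p$ and $q$ as in Proposition 5, with $\Gamma'_j$ in place of $\Gamma_j$ and with $\tau=1$. Then $J(\lambda)=\sigma\nabla\psi+O(\sigma(\delta+\omega))$.

Equation (10) holds uniformly in $\delta$, by the chain rule applied to the finitely many operators $F_n$. Indeed, for $n\ge1$ every term contains at least three derivatives, so any term containing a slow derivative is $O(\sigma\omega)$. The rest of the proof of Proposition 5 gives $\mathrm{TV}(\pi_\sigma,P^\psi)\le C(\omega+\delta)$.

Superposing scales as in Theorem 6(a) yields $p\in C^\alpha_+$ with $\pi_{\sigma_n}\to P^\psi$. For nonconstant $\psi$, this limit differs from $P$. ∎

## 5 Conclusion

At small noise, predicting finitely many posterior statistics suffices for generation exactly when the Hölder exponent of the data exceeds $1/3$. This is far less smoothness than perturbation bounds require. At and below $1/3$, no admissible decoder is consistent on the whole class, whatever the number of moments it uses. A latent state overcomes the obstruction if its memory grows fast enough, and for the squared-error decoder the critical length is $\sigma^{-(1-3\alpha)/2}$.

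Our results concern positive densities in fixed dimension and decoders that do not change with $\sigma$. The failures occur along sequences of noise levels. We have not treated data on lower-dimensional manifolds, mixture decoders fitted by likelihood, or a number of features that grows as the noise decreases.

## Appendix: Argument that finitely many moments cannot cancel the current

We prove Proposition 4 in case (M). Here the decoder could have been designed to cancel the term used in case (V), so a different argument is needed.

Suppose that $\Gamma\equiv0$, and let $D$ bound the degrees of the features. The functions $a(s;\cdot)$ and $b(s;\cdot,\cdot)$ are polynomials whose coefficients have Gaussian decay in $s$. The function $\mu$ has Gaussian decay too. By (A2), the coefficients of $a(s;\cdot)$ extend continuously to $s=0$, and

$$
a(0;k)=-k,\qquad a(k;-k)=k\mu(k).\tag{13}
$$

*Step 1: the terms $b$ vanish.* Fix $s\ne0$ and let $k\to\infty$ in $\Gamma(k,-k-s,s)=0$. Every term of (8) tends to zero, except possibly $2b(s;k,-k-s)$. That term is a polynomial in $k$, so it vanishes identically. As $s$ was arbitrary, all the terms $b$ disappear from (8). What remains is

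$$
\begin{aligned}
a(s;-k-s)\mu(k)+a(k;-k-s)\mu(s)={}&-\big[a(s;k)+a(k;s)\big]\mu(k+s)\\
&-a(-k-s;k)\mu(s)-a(-k-s;s)\mu(k).
\end{aligned}\tag{14}
$$

*Step 2: frequencies at which the right side is negligible.* Let $N(\eta)$ be the sum of the absolute values of the coefficients of the polynomial $k\mapsto\sum_j\chi_j(\eta)\Psi_j(k)$. The function $N$ is even and continuous, and $N(\eta)\le Ce^{-2c\eta^2}$ for some $c>0$. The coefficient of $k$ is real-analytic and equals $\delta\eta+O(\eta^2)$ near zero. Hence $N$ does not vanish identically on any half-line.

Let $k_n$ maximize $N(k)e^{ck^2}$ on $[n,\infty)$. Then $N(k_n)>0$, and

$$N(k_n+s)\le e^{-ck_ns}N(k_n)\qquad\text{for all }s\ge0.$$

For fixed $s>0$, each term on the right of (14) is at most $Ck^CN(k+s)$. Choose $s_*>0$ such that $\mu\ge1/2$ on $[0,s_*]$, and put

$$R_k(s)=\frac{a(s;-k-s)}{\mu(s)},\qquad Q_k(s)=a(k;-k-s).$$

For fixed $s$, $R_k(s)$ is a polynomial in $k$. For fixed $k$, $Q_k(s)$ is a polynomial in $s$. Both have degree at most $D$. For each fixed $s\in(0,s_*]$ and $k=k_n$, equation (14) gives

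$$
|R_k(s)\mu(k)+Q_k(s)|\le Ck^Ce^{-cks}N(k).\tag{15}
$$

*Step 3: $\mu(k_n)$ is not too small.* Fix distinct nodes $s_0,\dots,s_D$ in $(0,s_*]$. Lagrange interpolation recovers the coefficients of $a(k;\cdot)$ from the values $Q_k(s_l)$, so

$$N(k)\le Ck^D\max_l|Q_k(s_l)|.$$

By (15), this gives $N(k)\le Ck^{2D}|\mu(k)|+o(N(k))$ along $k_n$. Hence $N(k_n)\le Ck_n^{2D}|\mu(k_n)|$ for large $n$. Dividing (15) by $|\mu(k)|$, we obtain

$$
R_k(s)+\frac{Q_k(s)}{\mu(k)}\longrightarrow0\qquad\text{along }k_n,\text{ for each }s\in(0,s_*].\tag{16}
$$

*Step 4: extrapolation to $s=0$.* Let $\mathcal I$ denote polynomial interpolation in $s$ at the nodes. It reproduces $Q_k$. By (16), $R_k(s)-\mathcal IR_k(s)$ therefore tends to zero along $k_n$ for each $s\in(0,s_*]$. This difference is a polynomial in $k$, so it vanishes identically. By continuity, it also vanishes at $s=0$. Consequently

$$
R_k(0)+\frac{Q_k(0)}{\mu(k)}=\mathcal I\Big(R_k+\frac{Q_k}{\mu(k)}\Big)(0)\longrightarrow0\qquad\text{along }k_n .
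$$

By (13), the left side equals $2k$. This contradicts $k_n\to\infty$. ∎
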